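\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Gopt}{\mathcal{G}_{\mathrm{opt}}}
\newcommand{\wmin}{w^{\min}}
\newcommand{\wmax}{w^{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{The Complexity of Gaussian Process Hyperparameter Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
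\maketitle

\begin{abstract}
Gaussian processes are trained by maximizing the log-marginal likelihood over kernel
hyperparameters. Much is known about evaluating this objective, and little about finding its
global maximum. We study the latter problem for RBF and Mat\'ern kernels with one lengthscale per
input dimension, on $n$ points in $\R^d$. For arbitrary labels, it is NP-hard to decide whether
the best hyperparameters improve on white noise by $n^{1-\eta}$ nats or by at most $n^\eta$, even
if all admissible kernel matrices are well-conditioned. For labels drawn from the model, we give a
polynomial-time algorithm based on convex optimization. On any well-conditioned instance it comes
within $\tilde O(d^{3/2}\sqrt n)$ of the global maximum, with no identifiability assumption. The
exponent $\frac12$ is optimal under the hypergraph planted clique conjecture. If the
hyperparameters are also identifiable and $n$ exceeds a polynomial in $d$, gradient ascent started
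at the output of our algorithm converges linearly to the global maximizer.
\end{abstract}

\section{Introduction}

The predictions of a Gaussian process (GP) depend strongly on its kernel hyperparameters. A
typical model has an output scale, a noise level and one lengthscale for each of the $d$ input
dimensions, all chosen by maximizing the log-marginal likelihood $\cL$ \citep{RW06}. Training
therefore poses two computational problems: evaluating $\cL$, and searching for its maximum.

\paragraph{Evaluating the Likelihood}
The first problem has a developed theory. Krylov methods and stochastic trace estimation reduce it
to matrix-vector products \citep{UCS17,GPB18}. \citet{WPH22} showed that a preconditioner lowers
both the bias and the variance of these estimates, and bounded the error in $\cL$ and its
gradient. Their aim was hyperparameter optimization with provable efficiency.

\paragraph{Maximizing the Likelihood}
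Such bounds control one step of a local optimizer. They do not say where the optimizer ends up,
and $\cL$ can have several modes \citep{WR87}. Practice relies on random restarts \citep{Cai26}.
Statistical theory usually takes a maximizer as given \citep{MM84,Bac14}, and exhaustive search
is exponential in $d$. To our knowledge, neither a hardness result nor a global guarantee in time
polynomial in $d$ was available for this problem.

\paragraph{Contributions}
We determine how close to the global maximum a polynomial-time algorithm can get on
well-conditioned instances (Table~\ref{tab:summary}). For arbitrary labels,
\begin{enumerate}[noitemsep,topsep=2pt,label=(\alph*)]
\item \emph{hyperparameter optimization is NP-hard}, even up to an error linear in $n$, and the
improvement over white noise cannot be approximated within a factor $n^{1-\eta}$
(Theorem~\ref{thm:np}).
\end{enumerate}
For labels drawn from the model, we prove that
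\begin{enumerate}[noitemsep,topsep=2pt,label=(\alph*),start=2]
\item \emph{convex optimization reaches the global maximum up to an error of order $\sqrt n$},
with polynomial dependence on $d$ (Theorem~\ref{thm:alg}), and
\item \emph{the order $\sqrt n$ cannot be improved in polynomial time}, assuming the hypergraph
planted clique conjecture (Theorem~\ref{thm:hpc}).
\end{enumerate}
Under an additional identifiability condition,
\begin{enumerate}[noitemsep,topsep=2pt,label=(\alph*),start=4]
\item \emph{the global maximizer itself can be computed in polynomial time}
(Corollary~\ref{cor:exact}).
\end{enumerate}

\section{Background}

The data are inputs $x_1,\dots,x_n\in\R^d$ and labels $y\in\R^n\setminus\{0\}$. We assume that
$n\ge2$ and that no input coordinate is constant.

\subsection{Gaussian Processes}

We consider zero-mean GPs with noise variance $\sigma^2$ and kernel
\[
k(x,x')=o^2\,\phi\Big(\sum_{j=1}^d w_j(x_j-x_j')^2\Big),
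\]
where $w_j$ is the inverse square of the $j$th lengthscale. The profile $\phi$ is that of the RBF
kernel or of a Mat\'ern$(\nu)$ kernel with fixed $\nu>1$. In both cases $\phi(s)=\E[e^{-sT/2}]$,
with $T=1$ for the RBF kernel, and with $1/T$ gamma distributed with shape and rate $\nu$ for the
Mat\'ern kernel. So $\phi$ is decreasing and convex with $\phi(0)=1$, and
\begin{equation}\label{eq:phi}
|\phi'(s)|\le c_\phi\,\phi(s),\qquad \phi(s)=O(e^{-\sqrt s/2}),
\end{equation}
where $c_\phi=\lceil\E[T]/2\rceil$. The first bound holds because $T$ and $e^{-sT/2}$ have
nonpositive covariance. The second follows by splitting the expectation at $T=s^{-1/2}$.

Let $\Phi_w$ be the kernel matrix for $o=1$. With $v=o^2+\sigma^2$ and $\rho=o^2/v$, the
covariance of the labels is
\[
\hat K_\theta=v\,C(\rho,w),\qquad C(\rho,w)=(1-\rho)I+\rho\,\Phi_w,\qquad\theta=(v,\rho,w).
\]

\paragraph{Hyperparameter Optimization}
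The task is to maximize
\[
\cL(\theta)=-\tfrac12\big(y^\top\hat K_\theta^{-1}y+\log\det\hat K_\theta+n\log2\pi\big)
\quad\text{over}\quad
\Theta=\{v>0,\ 0\le\rho\le1-\tfrac1R,\ w\ge\wmin\}.
\]
Here $R\ge2$ imposes the noise floor $\sigma^2\ge v/R$, and $\wmin\in[0,\infty)^d$ bounds the
lengthscales from above. The choice $\wmin=0$ leaves them free. The \emph{shortfall} of
$\hat\theta\in\Theta$ is $\sup_\Theta\cL-\cL(\hat\theta)$. We call $C(\rho,w)$ \emph{feasible} if
$\rho$ and $w$ satisfy the constraints, and set
\[
\kappa=\norm{\Phi_{\wmin}}_2\in[1,n].
\]
The entries of $\Phi_w$ are positive and nonincreasing in $w$. Hence $I/R\preceq C\preceq\kappa I$
for all feasible $C$. An instance is \emph{well-conditioned} if $R$ and $\kappa$ are bounded by
constants.

For a given $C$, the best scale is $v=y^\top C^{-1}y/n$. The resulting \emph{gain} in $\cL$ over
the best white noise model is
\begin{equation}\label{eq:gain}
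\cG(C)=-\frac n2\log\frac{y^\top C^{-1}y}{y^\top y}-\frac12\log\det C .
\end{equation}
Maximizing $\cL$ is equivalent to maximizing $\cG$. The supremum $\Gopt$ over feasible $C$ lies in
$[0,\frac n2\log(R\kappa)]$.

\subsection{Toolbox}

We rely on two groups of published results and one conjecture. Unless stated otherwise, constants
depend only on $\phi$, and $\tilde O$ hides logarithmic factors.

\paragraph{Gaussian Quadratic Forms}
For symmetric $M$, $g\sim\cN(0,I)$ and $t>0$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:quad}
|g^\top Mg-\tr M|\le2\norm M_F\sqrt t+2\norm M_2\,t
\end{equation}
\citep{LM00,Bec09}.

\paragraph{Independent Sets}
Let $\alpha(H)$ be the independence number of a graph $H$ with $N$ vertices.
\begin{enumerate}[noitemsep,topsep=2pt,label=(I\arabic*)]
\item For each $\eta\in(0,\frac12)$, it is NP-hard to distinguish $\alpha(H)\ge N^{1-\eta}$ from
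$\alpha(H)\le N^\eta$ \citep{Has99,Zuc07}.
\item For each $Q>1$ there is $a>0$ such that it is NP-hard to distinguish $\alpha(H)\ge QaN$ from
$\alpha(H)\le aN$ \citep{FGL96,ALM98}.
\end{enumerate}

\paragraph{Planted Cliques}
A random $q$-uniform hypergraph on $N$ vertices contains each $q$-subset independently with
probability $\frac12$. Planting a $k$-clique means adding all $q$-subsets of a uniformly random
set of $k$ vertices. The following assumption is used only in Theorem~\ref{thm:hpc}.

\begin{conjecture}[Hypergraph Planted Clique; \citealp{ZX18,LZ20}]\label{conj}
Fix $q\ge3$ and $\eta\in(0,\frac12)$, and let $k=\lfloor N^{1/2-\eta}\rfloor$. For every randomized
polynomial-time test for a planted $k$-clique, the sum of the two error probabilities is at least
$\frac12-o(1)$.
\end{conjecture}

\section{Hardness for Arbitrary Labels}

Two nearby inputs with equal labels reward a model that correlates them. Two nearby inputs with
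opposite labels penalize it. Combining the two lets the likelihood compare sums of the weights
$w_j$. Given a graph, we arrange that vertex $u$ can contribute to the gain only if $w_u$ exceeds
the total weight of its neighbors. Two adjacent vertices cannot both have this property.

\begin{proposition}[The Optimal Gain Measures the Independence Number]\label{prop:alpha}
Given a graph $H$ with $N$ vertices, an integer $m\ge1$ and $R\ge2$, one can construct a dataset
with $n=8mN$, $d=2N+1$, labels $\pm1$ and integer inputs of magnitude $(nR)^{O(1)}$ such that
\[
0.95\,m\,\alpha(H)-1\le\Gopt\le\log(2R)\,m\,\alpha(H)+1 .
\]
This holds for $\wmin=0$, and also for a choice of $\wmin$ with $\kappa\le5$. The construction
takes time polynomial in $n$ and $\log R$.
\end{proposition}
\begin{proof}See Section~\ref{sup:np}.\end{proof}

\begin{theorem}[Inapproximability of the Log-Marginal Likelihood]\label{thm:np}
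Fix $R\ge2$ and $\eta\in(0,\frac12)$.
\begin{enumerate}[noitemsep,topsep=2pt,label=(\roman*)]
\item It is NP-hard to distinguish $\Gopt\ge n^{1-\eta}$ from $\Gopt\le n^\eta$.
\item There is $c_R>0$ such that it is NP-hard to find hyperparameters with shortfall at most
$c_Rn$, even if $d\le n^\eta$.
\end{enumerate}
Both statements hold with free lengthscales, and both hold on instances with $\kappa\le5$.
\end{theorem}
\begin{proof}See Section~\ref{sup:np}.\end{proof}

Since $\Gopt=\tilde O(n)$, the gap in (i) covers nearly the whole range of the objective. On
well-conditioned instances, white noise already has shortfall $O(n)$, so the order in (ii) is
tight. The difficulty is unrelated to linear algebra: for $R=2$ and $\kappa\le5$, every feasible
covariance matrix has condition number at most $10$.

\section{Global Optimization for Well-Specified Models}

Now let $y\sim\cN(0,\hat K_{\theta_*})$ for an unknown $\theta_*=(v_*,\rho_*,w^*)\in\Theta$. The
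inputs remain arbitrary, and only one label vector is observed. Write $C_*=C(\rho_*,w^*)$ and
$\kappa_*=\norm{\Phi_{w^*}}_2\le\kappa$. We measure statistical error by
\begin{equation}\label{eq:div}
\cD(C)=\min_{v>0}\KL\big(\cN(0,C_*)\,\|\,\cN(0,vC)\big)
=\frac n2\log\frac{\tr(C^{-1}C_*)}n+\frac12\log\frac{\det C}{\det C_*}.
\end{equation}

\subsection{A Convex Surrogate}

For an unordered pair $p=\{i,i'\}$ of distinct indices, define
\[
a_{pj}=(x_{ij}-x_{i'j})^2,\qquad s_p(w)=\sum_ja_{pj}w_j,\qquad
\omega_p=\phi(s_p(\wmin)),\qquad z_p=\frac{n\,y_iy_{i'}}{y^\top y}.
\]
Then $\E[y_iy_{i'}]=v_*\rho_*\phi(s_p(w^*))$ is a monotone function of a linear form in $w^*$.
Products of labels thus follow a generalized linear model, with dependent noise. Such a model has a
convex \emph{matching loss} \citep{AHW95,KKK11}, here built from $\psi(s)=\int_s^\infty\phi$.

The matching loss alone is not enough. Its noise term is proportional to $s_p(w)-s_p(w^*)$, which
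is unbounded because lengthscales may be arbitrarily short. We therefore first test, in each
coordinate, up to which distance the labels are detectably correlated. This yields upper bounds
$\wmax$ and a set $\cP$ of pairs on which $s_p$ has a small range. On the remaining pairs we
penalize correlation directly:
\begin{equation}\label{eq:J}
J_\rho(w)=\sum_{p\in\cP}\omega_p\big[\rho\,\psi(s_p(w))+z_p\,s_p(w)\big]
+\rho\sum_{p\notin\cP}\omega_p\,\phi(s_p(w)).
\end{equation}
Both $\psi$ and $\phi$ are convex, so $J_\rho$ is convex. Algorithm~\ref{alg} minimizes it for a
range of values of $\rho$ and of the test threshold.

\begin{theorem}[Global Guarantee in Polynomial Time]\label{thm:alg}
Algorithm~\ref{alg} runs in time polynomial in $n$, $d$ and $\log R$. Let $\delta\in(0,1)$ and
$\Lambda=\log(ndR/\delta)$. For all inputs and all $\theta_*\in\Theta$, its output $\hat\theta$,
with correlation matrix $\hat C$, satisfies with probability at least $1-\delta$
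\[
\boxed{\ \max\Big\{\sup_\Theta\cL-\cL(\hat\theta),\ \cD(\hat C)\Big\}\le
\Delta:=c\,R^2\kappa_*\,d^{3/2}\Lambda^{5/2}\sqrt{\kappa n},\ }
\]
where $c$ depends only on $\phi$.
\end{theorem}
\begin{proof}See Section~\ref{sup:alg}.\end{proof}

On well-conditioned instances $\Delta=\tilde O(d^{3/2}\sqrt n)$. The bound on the lengthscales may
also be very loose. If $R$ and $\kappa_*$ are bounded, the shortfall per data point vanishes as
soon as $\kappa=o(n/(d^3\Lambda^5))$, while $\kappa\le n$ always holds.

\subsection{Optimality of the Rate}

Exhaustive search reaches shortfall $1$ with $(ndR)^{O(d)}$ likelihood evaluations
(Lemmas~\ref{lem:pert} and~\ref{lem:net}). In polynomial time, the factor $\sqrt n$ is necessary.

\begin{theorem}[Lower Bound for Well-Specified Models]\label{thm:hpc}
Assume Conjecture~\ref{conj}, and fix $b>0$ and $\eta\in(0,\frac12)$. No randomized
polynomial-time algorithm achieves shortfall $O(d^{\,b}n^{1/2-\eta})$ with probability at least
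$\frac23$ for all instances with $R=2$ and $\kappa\le3$ and all $\theta_*\in\Theta$.
\end{theorem}
\begin{proof}See Section~\ref{sup:hpc}.\end{proof}

The hard instances have a weak signal, $\rho_*=\log^{-2}n$, and slightly fewer than $\sqrt n$
correlated pairs. These pairs raise the likelihood far above what overfitting can achieve, but
exploiting them requires finding a hidden set of coordinates.

\subsection{Exact Maximization}

The obstruction disappears when the data determine all hyperparameters. Let
$\vartheta=(\rho,\log w_1,\dots,\log w_d)$. For $\lambda\in(0,1]$, call $\theta_*$
\emph{$\lambda$-identifiable} if $w^*>0$, the ball of radius $\lambda$ around $\vartheta_*$ is
feasible, and
\begin{equation}\label{eq:ident}
\cD(\vartheta)\ge\lambda n\min\{1,\norm{\vartheta-\vartheta_*}_2^2\}
\quad\text{for all feasible }\vartheta .
\end{equation}
The minimum is read as $1$ if some $w_j=0$. This is a quantitative form of the identifiability
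conditions used in increasing-domain asymptotics \citep{Bac14}. It concerns only the expected
likelihood and does not require that function to be unimodal.

\begin{corollary}[Convergence to the Global Maximizer]\label{cor:exact}
There are constants $c_1,c_2$ with the following property. Let $\theta_*$ be
$\lambda$-identifiable, let $n\ge(dR\kappa\Lambda/\lambda)^{c_1}$, and set
$B=c_2(R\kappa\log^3n)^3$. With probability at least $1-\delta$, the gain has a unique global
maximizer $\vartheta_{\mathrm{ML}}$, and gradient ascent on $\cG$ with step size $1/(Bn)$, started
at the output of Algorithm~\ref{alg}, has iterates satisfying
\[
\boxed{\ \norm{\vartheta_m-\vartheta_{\mathrm{ML}}}_2\le(1-\lambda/B)^m .\ }
\]
\end{corollary}
\begin{proof}See Section~\ref{sup:exact}.\end{proof}

\begin{table}[t]
\centering\small
\caption{\emph{Shortfall attainable in polynomial time.} Instances are well-conditioned. Factors
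polynomial in $d$ and $\log n$ are omitted.}\label{tab:summary}
\begin{tabular}{llll}
\toprule
Labels & Shortfall & Upper bound & Lower bound\\
\midrule
arbitrary & $n$ & white noise & Theorem~\ref{thm:np}, if $\mathrm P\ne\mathrm{NP}$\\
drawn from the model & $\sqrt n$ & Theorem~\ref{thm:alg} &
Theorem~\ref{thm:hpc}, under Conjecture~\ref{conj}\\
drawn from an identifiable model & any $\varepsilon>0$ & Corollary~\ref{cor:exact} & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Algorithm}

The algorithm and the proofs use the parameters
\begin{equation}\label{eq:const}
\xi=\frac1{4n^2R},\qquad \zeta=\frac\xi{c_\phi d},\qquad
L=\min\{\ell\in\mathbb N:\phi(\ell)\le\xi\}=O(\log^2(nR)).
\end{equation}
Let $A_j$ be the set of positive values of $a_{pj}$ as $p$ ranges over all pairs.

\begin{algorithm}[h]
\caption{Global Hyperparameter Optimization}\label{alg}
\begin{algorithmic}[1]
\Require inputs $x_i$, labels $y$, constraints $\wmin$ and $R$
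\For{each power of two $\beta\in[1,n^2]$}\Comment{test threshold}
  \For{$j=1,\dots,d$}
    \State $\tau_j\gets$ largest $\tau\in A_j$ with
    $\sum_{p:\,a_{pj}\ge\tau}\omega_pz_p\ge2\beta$, or $0$ if there is none
    \State $\wmax_j\gets\wmin_j+L/\max\{\tau_j,\min A_j\}$
  \EndFor
  \State $\cP\gets\{p:a_{pj}\le\tau_j\text{ for all }j\}$
  \For{each multiple $\rho$ of $n^{-1/2}$ in $[0,1-1/R]$}
    \State $\hat w\gets$ minimizer of $J_\rho$ on $[\wmin,\wmax]$, up to additive error $1$
    \Comment{convex problem}
    \State record the candidate $C(\rho,\hat w)$
  \EndFor
\EndFor
\State \Return the parameters of the candidate $\hat C$ with largest gain, and
$v=y^\top\hat C^{-1}y/n$
\end{algorithmic}
\end{algorithm}

\paragraph{Computational Complexity}
We count arithmetic operations and evaluations of $\phi$, $\psi$ and $\log$. On the box
$[\wmin,\wmax]$, each $s_p$ with $p\in\cP$ varies by at most $dL$. Since $|z_p|\le n$, the function
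$J_\rho$ varies by $O(n^3dL)$. After rescaling the box to a cube, the ellipsoid method
\citep{NY83} therefore needs $\tilde O(d^2)$ evaluations of $J_\rho$ and its gradient, each
costing $O(n^2d)$. There are $\tilde O(\sqrt n)$ candidates. Linear solves and log-determinants
are needed only to compare them. An additive error in these comparisons enters the shortfall at
most twice, so the estimators of \citet{WPH22} can be used for this step.

\subsection{Related Work}

Work on scalable GPs mostly treats the evaluation of $\cL$, by Krylov methods
\citep{UCS17,GPB18,WPH22} or by sparse factorizations \citep{SKO21}. Our lower bounds hold even
when this evaluation is exact.

Three lines of work are closest to our positive results. \citet{ZUR17} prove that hill climbing
from a least-squares estimate finds the maximum likelihood estimator with high probability, given
sufficiently many independent samples and a covariance that is linear in the parameters.
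Corollary~\ref{cor:exact} follows this classical two-stage pattern, for a nonlinear model and a
single sample. \citet{CZK22} show that stochastic gradient descent recovers variance parameters
when the lengthscales are fixed. \citet{ACS17} propose an estimator based on quadratic forms in the
labels that avoids matrix inversion, and \citet{KSN16} analyze its nonconcave objective on
perturbed lattices, asymptotically and under identifiability conditions. Theorem~\ref{thm:alg}
allows general inputs and a growing number of lengthscales, and compares with the global maximum
of the likelihood itself. Its coordinatewise test adapts the noise-tolerant algorithm of
\citet{Kea98} for learning conjunctions.

Hardness is known for finding smallest feature sets \citep{DR94} and for maximum likelihood in
determinantal point processes \citep{GJW22}. Our problem has no sparsity constraint, and its
kernel is a fixed standard one. The proof of Theorem~\ref{thm:hpc} converts edges into Gaussian
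variables by the method of \citet{MW15} and \citet{BBH18}.

\section{Conclusion}

Fast and accurate likelihood evaluations do not suffice for efficient GP training. For arbitrary
labels the search is NP-hard, however good the preconditioner. A correctly specified model makes
the search tractable, because products of labels then carry a convex structure in the inverse
squared lengthscales.

Our positive results have two limits. They assume that the model is correct, and
Theorem~\ref{thm:np} shows that some assumption on the labels is needed. They also become vacuous
when $\kappa_*\sqrt\kappa$ reaches $\sqrt n$, which includes dense sampling of a fixed domain.
Whether a preconditioned form of \eqref{eq:J} can cover that regime is open.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

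\section*{Supplementary Material}

Section~\ref{sup:pre} collects three lemmas used throughout. Section~\ref{sup:np} treats arbitrary
labels. Sections~\ref{sup:alg}--\ref{sup:exact} prove the results for well-specified models. The
parameters $\xi$, $\zeta$ and $L$ are those of \eqref{eq:const}.

\section{Basic Properties of the Likelihood}\label{sup:pre}

Let $\mathcal C$ be the set of symmetric matrices $C\succeq I/R$ with unit diagonal. It contains
all feasible matrices.

\begin{lemma}[Perturbation]\label{lem:pert}
Let $C,C'\in\mathcal C$.
\begin{enumerate}[noitemsep,topsep=2pt,label=(\roman*)]
\item If $C$ and $C'$ differ by at most $2\xi$ in each entry, then $|\cG(C)-\cG(C')|\le\frac12$ for
every $y$, and $|\cD(C)-\cD(C')|\le\frac12$.
\item $\KL(\cN(0,C')\,\|\,\cN(0,C))\le\frac12R^2\norm{C-C'}_F^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\norm{C-C'}_2\le2n\xi=1/(2nR)$. Hence $C\preceq(1+\frac1{2n})C'$, and the same holds
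with the roles exchanged. So $\log(y^\top C^{-1}y)$ and $\log\tr(C^{-1}C_*)$ change by at most
$\frac1{2n}$, and $\log\det C$ by at most $\frac12$. Insert this into \eqref{eq:gain} and
\eqref{eq:div}.

(ii) The divergences in the two directions sum to
$\frac12\tr[C^{-1}(C'-C)C'^{-1}(C'-C)]=\frac12\norm{C^{-1/2}(C'-C)C'^{-1/2}}_F^2$.
\end{proof}

\begin{lemma}[A Finite Net]\label{lem:net}
There is a set $\mathcal M$ of $(ndR)^{O(d)}$ feasible matrices, not depending on $y$, such that
every feasible matrix is entrywise within $2\xi$ of a member of $\mathcal M$.
\end{lemma}
\begin{proof}
Round $\rho$ down to a multiple of $\xi$. Round each $w_j$ down to the nearest point $w_j'$ of
\[
\{\wmin_j\}\cup\{k\zeta/a:\ a\in A_j,\ 1\le k\le\lceil L/\zeta\rceil\}.
\]
The result is feasible, and there are $(ndR)^{O(d)}$ possible results. For each $p$ and $j$, either
$(w_j-w_j')a_{pj}\le\zeta$ or $w_j'a_{pj}\ge L$. If the second case occurs for some $j$, then
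$\phi(s_p(w))$ and $\phi(s_p(w'))$ both lie in $[0,\xi]$. Otherwise they differ by at most
$c_\phi d\zeta=\xi$. Rounding $\rho$ adds at most $\xi$.
\end{proof}

Both lower bounds use \emph{block designs}. Given a list of blocks, each a set of points in
$\{0,1\}^d$, translate the $b$th block by $b\,(1+\lceil\sqrt{L/\zeta}\rceil)$ in every coordinate.

\begin{lemma}[Block Designs]\label{lem:block}
For a block design, the following hold.
\begin{enumerate}[noitemsep,topsep=2pt,label=(\roman*)]
\item If $\max_jw_j\ge\zeta$, all entries of $\Phi_w$ between different blocks are at most $\xi$.
In particular, for $\wmin=(\zeta,\dots,\zeta)$, the number $\kappa$ exceeds the largest block size
by at most $1$.
\item Let $w\in\{\zeta,L\}^d$. Call two points equivalent if they lie in the same block and agree
in all coordinates with $w_j=L$. Then $\Phi_w$ is entrywise within $\xi$ of the indicator matrix of
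this equivalence relation, which is positive semidefinite.
\end{enumerate}
\end{lemma}
\begin{proof}
Points in different blocks differ by at least $\sqrt{L/\zeta}$ in every coordinate, so
$s_p(w)\ge L$. Bounding $\kappa$ by the largest row sum completes (i). In (ii), equivalent points
have $s_p(w)\le d\zeta$, so $\phi(s_p(w))\ge1-\xi$. All other pairs have $s_p(w)\ge L$.
\end{proof}

\section{Hardness for Arbitrary Labels}\label{sup:np}

\begin{proof}[Proof of Proposition~\ref{prop:alpha}]
\emph{Construction.} Use one coordinate $0$, and two coordinates $u$ and $\bar u$ for each vertex
$u$. For a nonempty set $F$ of coordinates not containing $0$, consider the block of four points
\[
g_1\mathbf 1_F+g_2e_0,\qquad(g_1,g_2)\in\{0,1\}^2 .
\]
Call it \emph{agreeing} if its labels are $(-1)^{g_2}$, and \emph{disagreeing} if they are
$(-1)^{g_1+g_2}$. For each vertex $u$, take $m$ agreeing blocks with
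$F=\{\bar u\}\cup\{u':u'\sim u\}$ and $m$ disagreeing blocks with $F=\{\bar u,u\}$. Arrange them in
a block design. We prove the lower bound using weights $w_j\ge\zeta$, and the upper bound for all
$w\ge0$. This covers both $\wmin=0$ and $\wmin=(\zeta,\dots,\zeta)$, for which $\kappa\le5$.

\emph{Lower bound.} Let $S$ be a maximum independent set. Choose $\rho=\frac12$ and $w_0=L$. Set
$(w_u,w_{\bar u})=(L,\zeta)$ for $u\in S$, and $(w_u,w_{\bar u})=(\zeta,L)$ otherwise. Then $F$
contains a coordinate of weight $L$ for every block except the agreeing blocks of vertices in $S$.
By Lemma~\ref{lem:block}(ii), $C(\rho,w)$ is entrywise within $\xi$ of a matrix
$C^\circ\in\mathcal C$ that equals the identity except on $2m\alpha(H)$ disjoint pairs. Each of
these pairs has correlation $\frac12$ and equal labels. The best white noise model has variance
$1$, and at $v=1$ each pair improves on it by
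\[
1-\tfrac23-\tfrac12\log\tfrac34>0.475 .
\]
So $\cG(C^\circ)\ge0.95\,m\alpha(H)$, and Lemma~\ref{lem:pert}(i) gives the lower bound.

\emph{Upper bound when $\max_jw_j<\zeta$.} The vector $y$ is a sum of $n/2$ vectors
$\pm(e_i-e_{i'})$, where $x_i-x_{i'}=e_0$. Each has squared $\Phi_w$-seminorm
$2(1-\phi(w_0))\le2\xi$. Thus $y^\top\Phi_wy\le n^2\xi/2$. Since
$(y^\top C^{-1}y)(y^\top Cy)\ge n^2$ and $C\succeq(1-\rho)I$,
\[
\cG(C)\le\frac n2\log\frac{y^\top Cy}{n(1-\rho)}\le\frac R2\,y^\top\Phi_wy\le1 .
\]

\emph{Upper bound when $\max_jw_j\ge\zeta$.} Replace $C$ by its block-diagonal part, which lies in
$\mathcal C$. By Lemmas~\ref{lem:block}(i) and~\ref{lem:pert}(i), this changes the gain by at most
$\frac12$. Giving each block its own scale $v$ can only increase the likelihood. It does not change
the best white noise model, because all labels are $\pm1$. The gain is therefore at most the sum of
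the gains of the individual blocks.

Fix a block and let $s=\sum_{j\in F}w_j$. For signs $\epsilon_1,\epsilon_2$, its correlation matrix
has the eigenvector $(\epsilon_1^{g_1}\epsilon_2^{g_2})_g$ with eigenvalue
\[
\mu_{\epsilon_1\epsilon_2}=1+\rho\big[\epsilon_1\phi(s)+\epsilon_2\phi(w_0)
+\epsilon_1\epsilon_2\phi(s+w_0)\big].
\]
As $\phi$ is positive and decreasing, $\mu_{++}\ge\mu_{+-}$ and $\mu_{-+}\ge\mu_{--}$. So half the
log-determinant is at least $\log(\mu_{+-}\mu_{--})$. The first term of \eqref{eq:gain} equals
$2\log\mu_{+-}$ for an agreeing block and $2\log\mu_{--}$ for a disagreeing one. Their gains are
thus at most $h(s)$ and $-h(s)$ respectively, where
\[
h(s)=\log\frac{\mu_{+-}}{\mu_{--}}
=\log\frac{1-\rho\phi(w_0)+\rho[\phi(s)-\phi(s+w_0)]}{1-\rho\phi(w_0)-\rho[\phi(s)-\phi(s+w_0)]}.
\]
The function $h$ is the same for all blocks. By convexity of $\phi$, the difference
$\phi(s)-\phi(s+w_0)\ge0$ is nonincreasing in $s$, and so is $h$. Also $0\le h\le\log(2R)$, because
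$\mu_{+-}\le2$ and $\mu_{--}\ge1/R$. Vertex $u$ contributes at most
\[
m\Big[h\Big(w_{\bar u}+\sum_{u'\sim u}w_{u'}\Big)-h(w_{\bar u}+w_u)\Big]\le m\log(2R).
\]
The left side is positive only if $w_u>\sum_{u'\sim u}w_{u'}$. The vertices with this property form
an independent set, so there are at most $\alpha(H)$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
(i) Apply Proposition~\ref{prop:alpha} with $m=1$ to the graphs of (I1) with exponent $\eta/2$. For
large $N$, the two cases give $\Gopt\ge n^{1-\eta}$ and $\Gopt\le n^\eta$.

(ii) Use (I2) with $Q=2\log(2R)+2$, and take $m=\lceil d^{1/\eta}\rceil$, so that $d\le n^\eta$.
For large $N$, the lower bound on $\Gopt$ in the first case exceeds the upper bound in the second
by at least $1.9\,amN-2\ge an/8$. The gain of given hyperparameters can be computed to within $1$
in polynomial time. Hyperparameters with shortfall at most $an/16$ therefore distinguish the two
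cases.
\end{proof}

\section{Analysis of the Algorithm}\label{sup:alg}

The candidates and their gains do not change when $y$ is rescaled, so assume $v_*=1$. Let
$t=c_0d\Lambda$ for a sufficiently large constant $c_0$, and set
\[
\gamma=\sqrt{\kappa t/n},\qquad\gamma_*=\sqrt{\kappa_*t/n}\in[n^{-1/2},\gamma].
\]
If $R\gamma>\frac18$, then $\Delta\ge n\Lambda$ for a suitable $c$, and Theorem~\ref{thm:alg} is
immediate. Indeed, white noise is a candidate, $\Gopt\le\frac n2\log(nR)$, and $\cD\le n\log R$ on
$\mathcal C$. From now on assume $R\gamma\le\frac18$, so that $\gamma\le\frac1{16}$.

\subsection{Concentration}

\begin{lemma}[Uniform Control of the Likelihood]\label{lem:unif}
With probability at least $1-\delta/2$, all feasible $C$ satisfy
\[
|\cG(C_*)-\cG(C)-\cD(C)|\le E:=9R\gamma n .
\]
\end{lemma}
\begin{proof}
Let $r(C)=y^\top C^{-1}y/\tr(C^{-1}C_*)$. By \eqref{eq:gain} and \eqref{eq:div},
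\[
\cG(C_*)-\cG(C)-\cD(C)=\tfrac n2\big[\log r(C)-\log r(C_*)\big].
\]
The positive definite matrix $M=C_*^{1/2}C^{-1}C_*^{1/2}$ satisfies $\norm M_2\le R\kappa$ and
$\norm M_F^2\le\norm M_2\tr M$. Moreover $\tr M\ge\tr(C^{-1})/R\ge n/R$, because $\tr C=n$. So
\eqref{eq:quad} gives
\[
|r(C)-1|\le2R\gamma+2R^2\gamma^2\le4R\gamma\le\tfrac12
\]
with probability at least $1-2e^{-t}$, and then $|\log r(C)|\le8R\gamma$. A union bound over
$\mathcal M\cup\{C_*\}$ proves the claim on $\mathcal M$ with the bound $8R\gamma n$. Passing to all
feasible $C$ costs at most $1\le R\gamma n$, by Lemmas~\ref{lem:net} and~\ref{lem:pert}(i).
\end{proof}

We analyze one iteration of Algorithm~\ref{alg}. Let $\rho$ be $\rho_*$ rounded down to a multiple
of $n^{-1/2}$, and let $\beta$ be a power of two with
\[
7\kappa_*n\gamma\le\beta\le14\kappa_*n\gamma .
\]
Then $1\le\kappa_*\le\beta\le n^2$, so the algorithm tries this $\beta$. Write
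$\phi_p^*=\phi(s_p(w^*))\le\omega_p$ and $e_p=z_p-\rho\phi_p^*$.

The thresholds chosen by the algorithm depend on $y$, so we control all possible choices at once.
Let $\mathcal F$ consist of the following vectors $f$, indexed by pairs:
\begin{align*}
f_p&=\mathbf 1[a_{pj}\ge\tau]&&\text{for }1\le j\le d\text{ and }\tau\in A_j,\\
f_p&=\frac{a_{pj}}{\tau_j}\,\mathbf 1[a_{pk}\le\tau_k\text{ for all }k]
&&\text{for }(\tau_k)_k\in\textstyle\prod_k(A_k\cup\{0\})\text{ and }j\text{ with }\tau_j>0 .
\end{align*}
All entries lie in $[0,1]$. The family does not depend on $y$, and $|\mathcal F|\le2dn^{2d}$.

\begin{lemma}[Pairwise Statistics]\label{lem:noise}
With probability at least $1-\delta/2$, we have $|\sum_p\omega_pf_pe_p|\le\beta$ for all
$f\in\mathcal F$.
\end{lemma}
\begin{proof}
A positive semidefinite matrix with trace $n$ has squared Frobenius norm at most $n$ times its
spectral norm. Hence $\sum_p\omega_p^2\le n\kappa/2$ and $\sum_p(\phi_p^*)^2\le n\kappa_*/2$. Also
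$\norm{C_*}_2\le\kappa_*$ and $\norm{C_*}_F^2\le n\kappa_*$.

Fix $f$. Let $W$ be the symmetric matrix with zero diagonal and off-diagonal entries
$\omega_pf_p/2$. It is nonnegative and entrywise at most $\Phi_{\wmin}/2$, so
$\norm W_2\le\kappa/2$ and $\norm W_F\le\sqrt{n\kappa}/2$. We have $\E[y^\top Wy]=\rho_*m_f$, where
\[
m_f=\sum_p\omega_pf_p\phi_p^*\le\tfrac12n\sqrt{\kappa\kappa_*}.
\]
Let $\bar v=y^\top y/n$. Apply \eqref{eq:quad} to $C_*^{1/2}WC_*^{1/2}$ for every $f$, and to
$C_*$. With probability at least $1-\delta/2$,
\[
|y^\top Wy-\rho_*m_f|\le\kappa_*n(\gamma+\gamma^2)\le2\kappa_*n\gamma
\quad\text{for all }f,\qquad|\bar v-1|\le4\gamma_*\le\tfrac14 .
\]
On this event $|\rho_*/\bar v-\rho|\le6\gamma_*+n^{-1/2}\le7\gamma_*$. Using
$\gamma_*\sqrt{\kappa\kappa_*}=\kappa_*\gamma$, we obtain
\[
\Big|\sum_p\omega_pf_pe_p\Big|=\Big|\frac{y^\top Wy}{\bar v}-\rho\,m_f\Big|
\le\tfrac83\kappa_*n\gamma+\tfrac72\kappa_*n\gamma\le\beta .\qedhere
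\]
\end{proof}

\subsection{The Convex Problem}

\begin{lemma}[Accuracy of the Candidate]\label{lem:cand}
On the event of Lemma~\ref{lem:noise}, the candidate for this $\beta$ and $\rho$ satisfies
$\norm{C(\rho,\hat w)-C_*}_F^2=O(dL\beta)$.
\end{lemma}
\begin{proof}
\emph{The discarded pairs carry little covariance.} Fix $j$. If $A_j$ has an element larger than
$\tau_j$, the test failed at the smallest such element. Lemma~\ref{lem:noise} then gives
$\rho\sum_{p:\,a_{pj}>\tau_j}\omega_p\phi_p^*\le3\beta$. If there is no such element, the sum is
empty. Summing over $j$,
\begin{equation}\label{eq:out}
\rho\sum_{p\notin\cP}\omega_p\phi_p^*\le3d\beta .
\end{equation}

\emph{The box contains a substitute for $w^*$.} If $\tau_j>0$, the test succeeded at $\tau_j$, so
$\rho\sum_{p:\,a_{pj}\ge\tau_j}\omega_p\phi_p^*\ge\beta\ge1$. Some pair in this sum has
$\phi_p^*\ge n^{-2}>\phi(L)$. For that pair $w_j^*\tau_j\le s_p(w^*)<L$, and therefore
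$w_j^*\le\wmax_j$.

Let $w^\dagger$ be the coordinatewise minimum of $w^*$ and $\wmax$. It lies in the box. If
$w_j^\dagger\ne w_j^*$, then $\tau_j=0$. In that case every pair with $a_{pj}>0$ lies outside $\cP$
and has $s_p(w^\dagger)\ge L$. Consequently
\begin{equation}\label{eq:dagger}
s_p(w^\dagger)=s_p(w^*)\ \text{ for }p\in\cP,\qquad
\phi(s_p(w^\dagger))\le\phi_p^*+\xi\ \text{ for }p\notin\cP .
\end{equation}

\emph{Comparison of objective values.} Write $\hat s_p=s_p(\hat w)$, $s_p^*=s_p(w^*)$ and
$\hat\phi_p=\phi(\hat s_p)$, and define
\[
D_p=\psi(\hat s_p)-\psi(s_p^*)+\phi_p^*(\hat s_p-s_p^*)
=\int_{s_p^*}^{\hat s_p}\big(\phi_p^*-\phi(s)\big)\,ds\ \ge0 .
\]
Substitute $z_p=\rho\phi_p^*+e_p$ into $J_\rho(\hat w)\le J_\rho(w^\dagger)+1$. By \eqref{eq:out},
\eqref{eq:dagger} and $n^2\xi\le1$,
\begin{equation}\label{eq:basic}
\rho\sum_{p\in\cP}\omega_pD_p+\rho\sum_{p\notin\cP}\omega_p\hat\phi_p
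\le\Big|\sum_{p\in\cP}\omega_pe_p\,s_p(\hat w-w^\dagger)\Big|+3d\beta+2 .
\end{equation}
If $\tau_j=0$, then $a_{pj}=0$ on $\cP$. If $\tau_j>0$, then
$|\hat w_j-w_j^\dagger|\,\tau_j\le L$. By Lemma~\ref{lem:noise}, the first term on the right is at
most
\[
\sum_{j:\,\tau_j>0}|\hat w_j-w_j^\dagger|\,\tau_j\,
\Big|\sum_{p\in\cP}\omega_p\frac{a_{pj}}{\tau_j}e_p\Big|\le dL\beta .
\]

\emph{From the surrogate to the Frobenius norm.} Let $\Gamma_p=|\hat\phi_p-\phi_p^*|$. Both
$\hat s_p$ and $s_p^*$ are at least $s_p(\wmin)$. By \eqref{eq:phi}, $\phi$ is
$c_\phi\omega_p$-Lipschitz between them. That interval therefore has length at least
$\Gamma_p/(c_\phi\omega_p)$, and on it
$|\phi_p^*-\phi(s)|\ge\Gamma_p-c_\phi\omega_p|s-\hat s_p|$. Integrating gives
$\Gamma_p^2\le2c_\phi\omega_pD_p$. We use this for $p\in\cP$. For $p\notin\cP$ we use
$\Gamma_p^2\le\omega_p(\hat\phi_p+\phi_p^*)$, which holds because
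$\hat\phi_p,\phi_p^*\in[0,\omega_p]$. With \eqref{eq:out} and \eqref{eq:basic}, we get
$\rho\sum_p\Gamma_p^2=O(dL\beta)$. Finally,
\[
\norm{C(\rho,\hat w)-C_*}_F^2\le4\rho^2\sum_p\Gamma_p^2+4(\rho-\rho_*)^2\sum_p(\phi_p^*)^2
\le O(dL\beta)+2\kappa_*=O(dL\beta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The running time was bounded after Algorithm~\ref{alg}. With probability at least $1-\delta$, the
events of Lemmas~\ref{lem:unif} and~\ref{lem:noise} both hold. Let $C'$ be the candidate of
Lemma~\ref{lem:cand}. By Lemma~\ref{lem:pert}(ii), $\cD(C')=O(R^2dL\beta)$. Since $\cD\ge0$,
Lemma~\ref{lem:unif} gives
\[
\Gopt\le\cG(C_*)+E,\qquad\cG(\hat C)\ge\cG(C')\ge\cG(C_*)-\cD(C')-E .
\]
So the shortfall is at most $\cD(C')+2E$. By the same lemma,
$\cD(\hat C)\le\cG(C_*)-\cG(\hat C)+E\le\cD(C')+2E$. It remains to insert $L=O(\Lambda^2)$,
$\beta=O(\kappa_*\sqrt{\kappa nd\Lambda})$ and $E=O(R\sqrt{\kappa nd\Lambda})$. This gives
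$\cD(C')+2E\le\Delta$ for a suitable $c$.
\end{proof}

\section{Lower Bound for Well-Specified Models}\label{sup:hpc}

\begin{lemma}[Overfitting White Noise]\label{lem:null}
If $y\sim\cN(0,I)$, then $\Gopt=O(d\log(ndR))$ with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
For $u=y/\norm y_2$ we have $e^{\cG(C)}=(\det C)^{-1/2}(u^\top C^{-1}u)^{-n/2}$. Computing the
volume of the ellipsoid $\{x:x^\top C^{-1}x\le1\}$ in polar coordinates shows that this has mean
$1$ when $u$ is uniform on the sphere. By Markov's inequality and a union bound,
$\max_{\mathcal M}\cG\le\log(n|\mathcal M|)$ with probability at least $1-1/n$. Now apply
Lemmas~\ref{lem:net} and~\ref{lem:pert}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hpc}]
Suppose such an algorithm exists. Fix an integer $q\ge\max\{5,4b/\eta\}$ and let
$k=\lfloor N^{1/2-\eta/4}\rfloor$. We build a test for a planted $k$-clique. Constants in this
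proof may depend on $q$, and limits are for $N\to\infty$.

\emph{Inputs.} Take $d=N$, with one block $\{0,\mathbf 1_F\}$ for each $q$-subset $F$ of the
vertices. Then $n=2\binom Nq$ and $d=\Theta(n^{1/q})$. Let $R=2$ and $\wmin=(\zeta,\dots,\zeta)$,
so that $\kappa\le3$.

\emph{Labels.} Let $\rho_*=\log^{-2}n$. Let $P_0$ and $P_1$ be the centered bivariate normal laws
with unit variances and correlations $0$ and $\rho_*$. With $\Sigma$ the covariance of $P_1$,
\begin{equation}\label{eq:llr}
\log\frac{dP_1}{dP_0}(u)=\tfrac12u^\top(I-\Sigma^{-1})u-\tfrac12\log(1-\rho_*^2)
\le\tfrac12\rho_*\norm u_2^2+\rho_*^2 .
\end{equation}
Let $P_1'$ be $P_1$ conditioned on $\norm u_2^2\le8\log n$. Since $\Sigma\preceq2I$, this event has
probability at least $1-n^{-2}$. By \eqref{eq:llr}, $dP_1'/dP_0\le2$ for large $n$, so $2P_0-P_1'$
is a probability measure. Independently for each $F$, draw the two labels of its block from $P_1'$
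if $F$ is a hyperedge, and from $2P_0-P_1'$ otherwise. Both laws can be sampled by rejection from
$P_0$ with acceptance probability $\frac12$. Producing the polynomially many bits that the
algorithm reads takes polynomial time, up to an error $o(1)$ in total variation.

\emph{Test.} Run the algorithm, and report a clique if the gain of its output exceeds
$n^{1/2-\eta/2}$.

\emph{Without a clique,} each block has law $\frac12P_1'+\frac12(2P_0-P_1')=P_0$. So
$y\sim\cN(0,I)$. By Lemma~\ref{lem:null}, with probability $1-o(1)$ every feasible matrix has gain
$O(n^{1/5}\log n)$. This is below the threshold.

\emph{With a clique on a vertex set $S$,} the $m=\binom kq=\Theta(n^{1/2-\eta/4})$ blocks with
$F\subseteq S$ have law $P_1'$, and the others have law $P_0$. Given $S$, the law of $y$ is within
$m/n^2$ in total variation of $\cN(0,C^\circ)$, where $C^\circ$ equals $\Sigma$ on these $m$ blocks
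and the identity elsewhere. Set $w_j^*=\zeta$ for $j\in S$ and $w_j^*=L$ otherwise, and let
$\theta_*=(1,\rho_*,w^*)\in\Theta$. By Lemma~\ref{lem:block}(ii), $C_*$ is entrywise within $\xi$
of $C^\circ$. By Lemma~\ref{lem:pert}(ii) and Pinsker's inequality, $\cN(0,C_*)$ is within $o(1)$
of $\cN(0,C^\circ)$ in total variation. Hence, with probability at least $\frac23-o(1)$, the output
has shortfall $O(d^{\,b}n^{1/2-\eta})=O(n^{1/2-3\eta/4})$.

It remains to bound $\Gopt$ from below, and for this we may take $y\sim\cN(0,C^\circ)$. Choosing
the scale $v=1$ and writing $\bar v=y^\top y/n$,
\[
\cG(C^\circ)\ge\sum_{F\subseteq S}\log\frac{dP_1}{dP_0}(y_F)-\frac n2(\bar v-1-\log\bar v).
\]
By \eqref{eq:llr}, the $m$ independent summands each have mean at least $\rho_*^2/2$ and variance
$\rho_*^2$. The last term is bounded in probability, because $\E\bar v=1$ and
$\operatorname{Var}\bar v\le4/n$. Since $m\rho_*^2\to\infty$, Chebyshev's inequality and
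Lemma~\ref{lem:pert}(i) give, with probability $1-o(1)$,
\[
\Gopt\ge\cG(C^\circ)-\tfrac12\ge m\rho_*^2/4=n^{1/2-\eta/4-o(1)} .
\]
This exceeds the threshold plus the shortfall. The test thus reports a clique with probability at
least $\frac23-o(1)$. Its two error probabilities sum to at most $\frac13+o(1)$, contradicting
Conjecture~\ref{conj}.
\end{proof}

\section{Exact Maximization}\label{sup:exact}

\begin{lemma}[Smoothness]\label{lem:smooth}
For a suitable $c_2$ and every $y$, the second and third derivatives of
$\vartheta\mapsto\cG(\vartheta)$ have operator norm at most $Bn$ at all feasible
$\vartheta\in\R^{d+1}$.
\end{lemma}
\begin{proof}
By polarization, it suffices to bound derivatives along a line with unit direction. Each entry of
$\Phi_w$ has the form $\E[e^{-U}]$ with $U=Ts_p(w)/2$. Along the line, $U$ is a nonnegative
combination of exponentials with rates in $[-1,1]$, so $|U^{(k)}|\le U$. For $k\le3$ this gives
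\[
|(e^{-U})^{(k)}|\le(1+U)^3e^{-U}\le(1+4\log n)^3e^{-U}+O(n^{-2}),
\]
where the last step distinguishes $U\le4\log n$ from $U>4\log n$. So $|\Phi_w^{(k)}|$ is entrywise
at most $(1+4\log n)^3\Phi_w+O(n^{-2})$, and $\norm{C^{(k)}}_2=O(\kappa\log^3n)$. Therefore
\[
\norm{C^{-1/2}C^{(k)}C^{-1/2}}_2\le b_0\qquad\text{for some }1\le b_0=O(R\kappa\log^3n).
\]
By the product rule, the $k$th derivative of $y^\top C^{-1}y$ is $O(b_0^k)\,y^\top C^{-1}y$, so
that of $\log(y^\top C^{-1}y)$ is $O(b_0^k)$. The $k$th derivative of $\log\det C$ is $O(nb_0^k)$.
The claim follows from \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
We may assume $B\ge1$. Let $r=\lambda/(2B)$. For large enough $c_1$, the assumption on $n$ gives
$R\gamma\le\frac18$ and $E\le\Delta\le\lambda nr^2/32$. We work on the event from the proof of
Theorem~\ref{thm:alg}.

\emph{Concavity near $\vartheta_*$.} Let $h$ be a unit vector. By Lemma~\ref{lem:unif} and
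\eqref{eq:ident},
\[
2\cG(\vartheta_*)-\cG(\vartheta_*+rh)-\cG(\vartheta_*-rh)\ge2\lambda nr^2-2E .
\]
By Taylor's theorem and Lemma~\ref{lem:smooth}, the left side is at most
$-r^2h^\top\nabla^2\cG(\vartheta_*)h+Bnr^3/3$. The Hessian changes by at most $Bnr$ on the ball
$\mathcal B$ of radius $r$ around $\vartheta_*$. So on $\mathcal B$,
\[
Bn\,I\succeq-\nabla^2\cG\succeq\big(2-\tfrac1{16}-\tfrac16-\tfrac12\big)\lambda n\,I
\succeq\lambda n\,I .
\]

\emph{All good points are near $\vartheta_*$.} Suppose $\cG(\vartheta)\ge\Gopt-\Delta$. Then
$\cD(\vartheta)\le\Delta+E\le\lambda n(r/4)^2$ by Lemma~\ref{lem:unif}, so
$\norm{\vartheta-\vartheta_*}_2\le r/4$ by \eqref{eq:ident}. This applies to the output
$\vartheta_0$ of Algorithm~\ref{alg}. By compactness, it also shows that the supremum of $\cG$ is
attained, and only within distance $r/4$ of $\vartheta_*$. By strong concavity, the maximizer
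$\vartheta_{\mathrm{ML}}$ is unique. It is an interior point of $\mathcal B$, so its gradient
vanishes.

\emph{Convergence.} The ball of radius $r/2$ around $\vartheta_{\mathrm{ML}}$ contains
$\vartheta_0$ and lies in $\mathcal B$. On it, the map
$\vartheta\mapsto\vartheta+\nabla\cG(\vartheta)/(Bn)$ fixes $\vartheta_{\mathrm{ML}}$ and has a
Jacobian of norm at most $1-\lambda/B$. The iterates therefore stay in this ball and converge at
the stated rate.
\end{proof}

\end{document}
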